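\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\code}[2]{\langle #1\rangle_{#2}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\FP}{\mathsf{FP/poly}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\UD}{\mathsf{U}_{\mathsf{PPAD}}}
\DeclareMathOperator*{\med}{median}

\title{An Exact Expressivity Theory for Deep ReLU Implicit Networks via Circuit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit network predicts with the solution of an equilibrium equation, so some condition must make that equation well-posed. Convergence theories for training typically use a strong one: the weight matrix has operator norm below one. We determine what this condition and two natural relaxations allow a ReLU implicit network of polynomial size to compute, exactly and on all real inputs. In each case the function is continuous and piecewise linear, with slopes of polynomial bit length. Among such functions, contractive networks compute precisely those that have polynomial-size Boolean circuits. Networks whose forward propagation converges to a unique equilibrium compute precisely those whose values have unique certificates, the non-uniform form of $\mathsf{UP}\cap\mathsf{coUP}$. If the equilibrium must also be locally stable, one obtains precisely those whose certificates can be found in $\PPAD$. Hence every network that can be evaluated efficiently, by any solver, has an exact contractive equivalent of polynomial size. General well-posed networks have no such equivalent, even approximately, unless factoring has polynomial-size circuits.
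\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivation:} Implicit networks replace a finite stack of layers by a fixed-point equation \citep{bai,elghaoui}. They contain feedforward networks as a special case, and much of their appeal is the hope that feedback allows a small model to do more. The difficulty is that the equation may have no solution or several. \citet{gao} proved that gradient descent trains a wide ReLU implicit network to zero loss, and they avoided the difficulty by showing that the layer remains a contraction throughout training. Other authors have proposed weaker sufficient conditions in order to enlarge the model class \citep{winston,revay,jafarpour}.

This leaves a basic question. How much of the power of an implicit network survives the conditions that make it well-posed? Universal approximation does not answer it, because all of these classes are universal when size is unrestricted. We answer it for networks of polynomial size, with matching necessary and sufficient conditions.

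\textbf{2) Preliminaries of Implicit Deep Learning:} We use the architecture of \citet{gao}, with its scaling factors absorbed into the weights. For $x\in\R^d$ and $\sigma(t)=\max\{0,t\}$, the forward propagation is
\begin{equation}\label{eq:forward}
z^{\ell}=\sigma\big(Az^{\ell-1}+\phi(x)\big),\qquad \phi(x)=\sigma(Wx),\qquad z^0=0,
\end{equation}
where $A\in\R^{m\times m}$ and $W\in\R^{m\times d}$. The equilibrium equation and the prediction are
\begin{equation}\label{eq:equilibrium}
z^*=\sigma\big(Az^*+\phi(x)\big),\qquad f_\theta(x)=u^Tz^*+v^T\phi(x).
\end{equation}
The parameters $\theta=(A,W,u,v)$ are rational. The \emph{size} of the network is the total number of bits needed to write them as fractions.

\begin{defn}
A network is \emph{well-posed} if, for every $x\in\R^d$, Eq.~\eqref{eq:equilibrium} has exactly one solution $z^*(x)$ and $z^\ell\to z^*(x)$. It is \emph{stable} if, in addition, for every $x$ the iteration converges to $z^*(x)$ from all starting points in some neighborhood of $z^*(x)$. It is \emph{contractive} if $\norm{A}<1$.
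\end{defn}

Contractive networks are stable by Banach's theorem. In our normalization, the analysis of \citet{gao} maintains $\norm A\le 1/2$.

\textbf{3) Main Results:} Call a family of functions \emph{admissible} if its members are continuous, positively homogeneous and piecewise linear, with polynomial dimension and rational slopes of polynomial bit length. We prove that a family is computed by polynomial-size networks of a given type if and only if it is admissible and its evaluation at integer points lies in the class shown below.
\begin{center}
\begin{tabular}{lll}
\hline
Type of network & Evaluation problem & Theorem\\
\hline
contractive & has polynomial-size circuits ($\FP$) & \ref{thm:contractive}\\
stable & has unique certificates that can be found in $\PPAD$ ($\UD$) & \ref{thm:general}\\
well-posed & has unique certificates ($\U$) & \ref{thm:general}\\
\hline
\end{tabular}
\end{center}

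Three observations drive the constructions. First, the value of an admissible function at any real point is a linear combination of its values at a few integer points, and a feedforward circuit can find those points. The coefficients require a division, which an arbitrarily weak feedback loop performs exactly. Second, forward propagation can enumerate certificates, while one unstable neuron removes every equilibrium that does not encode the right one. Third, stability rules out that neuron, and Brouwer's theorem then forces a fixed point on any bounded search, whether or not it has succeeded. A reduction to $\PPAD$ is exactly what allows us to make every forced fixed point reveal the certificate.

Our contributions are the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove the three characterizations. They concern exact equality on all of $\R^d$.
\item We show that contraction costs only a polynomial in size whenever inference is efficient. For example, monotone equilibrium networks can be rewritten exactly with $\norm A\le1/2$, however ill-conditioned they are.
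\item We show that contraction is without loss of generality among all well-posed networks if and only if $\U=\FP$. That equality would give polynomial-size circuits for factoring.
\end{enumerate}
Exact feedforward circuits were recently derived from efficient optimization algorithms in \citet{virtual}. The feedforward part of our first observation is a result of the same kind. What is new here is the treatment of feedback, and Section~\ref{sec:related} gives the details.

\textbf{Notation}: $\norm\cdot$ is the Euclidean or operator norm, $\norm\cdot_\infty$ is the maximum norm or its induced norm, and $|A|$ is the entrywise absolute value. Floors, minima and maxima of vectors are entrywise. We write $[n]=\{1,\dots,n\}$. Integers are written in two's complement with a fixed length, so an integer is a linear function of its bits.

\section{Well-Posedness and Equilibrium Computation}

This section defines the classes and proves the necessary conditions.

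\subsection{Functions and complexity classes}

\begin{defn}
A function $f:\R^d\to\R$ has \emph{$B$-bit slopes} if it is continuous and, for every $x$, we have $f(x)=p^Tx/q$ for some $p\in\Z^d$ and $q\in\Z$ with $\norm p_\infty\le2^B$ and $1\le q\le2^B$. A family $f_n:\R^{d_n}\to\R$ is \emph{admissible} if $f_n$ has $B_n$-bit slopes and $d_n,B_n\le\poly(n)$. Its \emph{evaluation problem} is the map $(1^n,y)\mapsto f_n(y)$, where $y\in\Z^{d_n}$ is written in binary.
\end{defn}

The weights of a network may depend on $n$ arbitrarily, so the appropriate classes are non-uniform.

\begin{defn}
Let $F$ be a function on binary strings.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F\in\FP$ if it has Boolean circuits of polynomial size.
\item $F\in\U$ if there are polynomial-size circuits $V$ and $O$ with the following property. For every input $y$, exactly one string $w=w(y)$ of a prescribed polynomial length has $V(y,w)=1$, and $F(y)=O(y,w)$. We call $w$ the \emph{certificate}.
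\item $F\in\UD$ if $V$ and $O$ can be chosen so that finding $w(y)$ reduces, by polynomial-size circuits, to a problem in $\PPAD$.
\end{enumerate}
\end{defn}

Clearly $\FP\subseteq\UD\subseteq\U$. The class $\U$ is the function version of non-uniform $\mathsf{UP}\cap\mathsf{coUP}$. It contains factoring: the certificate is the sorted list of prime factors, and primality is decidable in polynomial time \citep{aks}. The class $\PPAD$ \citep{papadimitriou} captures the search for Brouwer fixed points. We use two published facts about it.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Consider maps $G$ of a rational box into itself that are computable in polynomial time and have Lipschitz constant $2^{\poly}$. Given such a map and $\varepsilon>0$ in binary, finding $z$ with $\norm{G(z)-z}_\infty\le\varepsilon$ is in $\PPAD$ \citep{ey}.
\item The following problem is $\PPAD$-complete \citep{chendeng}. A circuit colors the points $a\in\{0,\dots,N\}^2$ with $0,1,2$. The boundary has color $1$ on the side $a_1=0$, color $2$ on the rest of the side $a_2=0$, and color $0$ elsewhere. Find a \emph{trichromatic} unit square, that is, one whose corners carry all three colors.
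\end{enumerate}

\subsection{Upper bounds from well-posedness}

Uniqueness of the equilibrium already limits what a network can compute, because the equilibrium is a certificate. The proof is in Appendix~\ref{app:unique}.

\begin{lem}\label{lem:unique}
If a polynomial-size family of networks has exactly one equilibrium for every input, then the functions it computes form an admissible family whose evaluation problem is in $\U$.
\end{lem}

Stability looks like a local condition. At $x=0$, however, the iteration is positively homogeneous, so stability there controls the layer near infinity for every input. Appendix~\ref{app:ppad} makes this quantitative and proves the next lemma.

\begin{lem}\label{lem:ppad}
Computing the equilibrium of a stable network at an integer input reduces in polynomial time to a problem in $\PPAD$.
\end{lem}

The standard sufficient conditions lead to convex programs. This is well known, and we recall the argument in Appendix~\ref{app:convex}.

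\begin{lem}\label{lem:convex}
Suppose that $\norm A<1$, or that $I-A$ has positive definite symmetric part, or that $|A|$ has spectral radius below one. Then every input has exactly one equilibrium, and at integer inputs it is computable in polynomial time.
\end{lem}

\section{Exact Representation by Implicit Networks}

We now prove that the necessary conditions are sufficient. A \emph{ReLU circuit} is a feedforward network with rational weights and no biases. Each gate applies $\sigma$ to a linear combination of inputs and earlier gates, and the outputs are linear combinations as well. Such circuits compute minima, maxima and, by sorting, medians. Their size is again measured in bits.

\subsection{From real inputs to bits}

A circuit without biases has no constant $1$, so bits must be carried at a variable scale. For a string $b$ and $\tau\ge0$, the \emph{code} of $b$ at scale $\tau$ is $\code b\tau=(\tau,\tau b)$. At scale zero all strings have the same code.

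\begin{lem}\label{lem:tools}
ReLU circuits of polynomial size perform the following operations.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For a Boolean circuit $C$, map $\code b\tau$ to $\code{C(b)}\tau$.
\item Given $0\le\mu\le\tau$, map $\code b\tau$ to $\code b\mu$.
\item Given the code $\code q\tau$ of an integer and a real $t$ with $|t|\le\tau$, compute $qt$.
\item Fix positive integers $k$ and $M$. Given $\tau$ and $t$ with $|t|\le2^k\tau$, compute $\dist(t,\tau\Z)$. Given also $0\le\mu\le M\,\dist(t,\tau\Z)$, compute $\code{\lfloor t/\tau\rfloor}\mu$. The size is $\poly(k,\log M)$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:tools}. The next lemma reduces evaluation at a real point to evaluation at integer points. Its proof, in Appendix~\ref{app:encoder}, is based on the decomposition of \citet{franktardos}.

\begin{lem}[Encoder]\label{lem:encoder}
For all $d$ and $B$ there are an odd $R$ and a ReLU circuit of size $\poly(d,B)$ that maps every $x\in\R^d$ to codes $\code{y_{ij},r_{ij}}{\mu_{ij}}$, for $i\in[R]$ and $j\in[2d]$, with $y_{ij}\in\Z^d$ and $r_{ij}\in\Z\setminus\{0\}$. Every $f$ with $B$-bit slopes satisfies
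\begin{equation}\label{eq:median}
f(x)=\med_{i\in[R]}\ \sum_{j=1}^{2d}\mu_{ij}\,\frac{f(y_{ij})}{r_{ij}}.
\end{equation}
\end{lem}

All outputs are valid codes for all $x$, including those in rows that the median discards. We need this because one malformed input to a recurrent block could leave the whole network without an equilibrium.

To use Eq.~\eqref{eq:median}, we must multiply a scale by a fraction that is given in bits. This is the first use of feedback.

\begin{lem}[Divider]\label{lem:divider}
Let $0\le a<2^s$ and $1\le r<2^s$ be integers, let $\tau\ge0$, and let $k>2s$ be even. Write $2^k=hr+e$ with $0\le e<r$, and let $e_0,\dots,e_{s-1}$ be the bits of $e$. Then $\tau a/r$ is the unique fixed point of
\[
\Psi(t)=\sigma\Big(2^{-k}\tau ah+\sum_{i<s}2^{i-k}\,\sigma\big(t-2^s\tau(1-e_i)\big)\Big),
\]
and $\Psi$ is $\frac12$-Lipschitz. The equation $t=\Psi(t)$ is realized by $s+1$ neurons whose mutual weight matrix has norm at most $2s\,2^{s-k/2}$.
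\end{lem}

\begin{proof}
The Lipschitz constant is at most $2^{s-k}\le\frac12$. At $t=\tau a/r\in[0,2^s\tau]$, the $i$-th inner ReLU equals $e_it$. Hence $\Psi(t)=2^{-k}(rh+e)t=t$. Use one neuron for $t$ and one for $2^{-k/2}$ times each inner ReLU. There are $2s$ weights between these neurons, each at most $2^{s-k/2}$.
\end{proof}

By Lemma~\ref{lem:tools}(i), a ReLU circuit computes the divider's inputs $\tau ah$ and $\tau(1-e_i)$ from $\code{a,r}\tau$. A signed fraction needs two dividers, one for its positive part and one for its negative part.

\subsection{Contractive networks}

\begin{thm}[Expressive Power of Contractive Networks]\label{thm:contractive}
Fix $\gamma_0\in(0,1)$. For a family $(f_n)$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It is computed by contractive networks of polynomial size.
\item It is admissible and its evaluation problem is in $\FP$.
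\item It is computed by networks of polynomial size with $\norm A\le\gamma_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (iii) implies (i). Lemmas~\ref{lem:unique} and \ref{lem:convex} show that (i) implies (ii).

Assume (ii). Take $2d$ input neurons whose rows of $A$ are zero and whose rows of $W$ are the signed coordinate vectors. They hold $\sigma(x)$ and $\sigma(-x)$. Set the other rows of $W$, and $v$, to zero. Attach the encoder, with one neuron for each gate. By Lemma~\ref{lem:tools}(i), convert each $\code{y_{ij},r_{ij}}{\mu_{ij}}$ into a code of the fraction $f_n(y_{ij})/r_{ij}$. Feed these codes to dividers, with $k$ so large that $2s\,2^{s-k/2}\le\gamma_0/2$. Finally, attach a circuit for the sums and the median in Eq.~\eqref{eq:median}. The intended values form an equilibrium with output $f_n(x)$.

Group the neurons into blocks: each divider is a block, and every other neuron is a block by itself. In topological order, $A$ is block lower triangular, and its diagonal blocks have norm at most $\gamma_0/2$. Let $D$ be the diagonal matrix equal to $\eta^i$ on block $i$, where $0<\eta<1$. Since $\sigma$ is positively homogeneous, the network $(DAD^{-1},DW,D^{-1}u,0)$ has the equilibrium $Dz^*$ with the same output. Its diagonal blocks are unchanged, and every other entry of $A$ is multiplied by at most $\eta$. For a suitable $\eta=2^{-\poly(n)}$ we get $\norm{DAD^{-1}}\le\gamma_0$. The equilibrium is then unique, and the size is still polynomial.
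\end{proof}

The theorem is false for feedforward networks, so the loops in this construction cannot be removed. Appendix~\ref{app:feedforward} proves the following.

\begin{prop}\label{prop:feedforward}
For every $k$ there is a network of width $2k+1$ and size $\poly(k)$, with $\norm A\le1/2$, such that every feedforward ReLU network with rational weights computing the same function has size $\Omega(2^k)$, whatever its depth.
\end{prop}

\subsection{Well-posed and stable networks}

Without contraction we must control the dynamics as well as the equilibria. The next lemma, proved in Appendix~\ref{app:loop}, lets us treat a whole ReLU circuit as one step. A fixed point $s^*$ of a map $G$ is \emph{exponentially stable} if there are $C$ and $\rho<1$ such that $\norm{G^t(s)-s^*}\le C\rho^t\norm{s-s^*}$ for all $t$ and all $s$ near $s^*$.

\begin{lem}\label{lem:loop}
Let $G(s,x)$ be a ReLU circuit whose output is a nonnegative vector of the same length as $s$, and let $o(s,x)$ be a scalar ReLU circuit. There is an implicit network of polynomial size with the following properties for every $x$.
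\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Its equilibria correspond bijectively to the fixed points $s^*$ of $G(\cdot,x)$, and the output at such an equilibrium is $o(s^*,x)$.
\item If the orbit of $0$ under $G(\cdot,x)$ converges to $s^*$, then the forward propagation converges to the corresponding equilibrium.
\item If $s^*$ is exponentially stable, then so is that equilibrium.
\end{enumerate}
\end{lem}

The main step is a recurrence that searches for a certificate and has no other fixed point, even among states that do not encode bits. Its proof is in Appendix~\ref{app:solver}.

\begin{lem}[Solver]\label{lem:solver}
Let $V$ define unique certificates $w(y)$. There is a polynomial-size ReLU circuit $S(s;\code y\tau)$ with nonnegative outputs such that, for every $y$ and every $\tau\ge0$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $S$ has exactly one fixed point $s^*$, and a designated block of $s^*$ equals $\tau w(y)$;
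\item the orbit of $0$ reaches $s^*$ after finitely many steps.
\end{enumerate}
If finding $w(y)$ reduces to $\PPAD$ by polynomial-size circuits, then $S$ can be chosen so that also:
\begin{enumerate}[label=(\roman*),leftmargin=*,start=3]
\item $S$ is constant on a neighborhood of $s^*$.
\end{enumerate}
\end{lem}

\begin{thm}[Expressive Power of Well-Posed and Stable Networks]\label{thm:general}
Let $(f_n)$ be a family of functions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It is computed by well-posed networks of polynomial size if and only if it is admissible and its evaluation problem is in $\U$.
\item It is computed by stable networks of polynomial size if and only if it is admissible and its evaluation problem is in $\UD$. In that case all equilibria can be made exponentially stable.
\end{enumerate}
\end{thm}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:unique} and \ref{lem:ppad}, since the certificate in Lemma~\ref{lem:unique} is the equilibrium.

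For sufficiency we define a map $G(s,x)$. The state $s$ contains one solver state and two divider states for each pair $(i,j)$ in Lemma~\ref{lem:encoder}. One application of $G$ does three things. It runs the encoder on $x$. It applies $S(\,\cdot\,;\code{1^n,y_{ij}}{\mu_{ij}})$ to each solver state. It applies $\Psi$ to each divider state. The inputs of $\Psi$ are computed from $\code{y_{ij},r_{ij}}{\mu_{ij}}$ and the designated solver block, by applying Lemma~\ref{lem:tools}(i) to a Boolean circuit that uses $O$ to form $f_n(y_{ij})/r_{ij}$. The circuit $o$ takes the sums and the median in Eq.~\eqref{eq:median}.

Fix $x$. The solvers evolve independently of one another and of the dividers. At a fixed point of $G$, each solver is at its unique fixed point. The dividers then receive correct inputs, so their states are determined by Lemma~\ref{lem:divider}. Thus $G(\cdot,x)$ has exactly one fixed point $s^*$, and $o(s^*,x)=f_n(x)$.

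Starting from $0$, all solvers arrive at their fixed points in finite time. After that, the dividers converge geometrically. Lemma~\ref{lem:loop} now gives (i).

For (ii), use solvers with property (iii). From a state near $s^*$, all solvers are exact after one step, and each later step at least halves the errors of the dividers. Since $G$ is Lipschitz, $s^*$ is exponentially stable. Lemma~\ref{lem:loop} applies again.
\end{proof}

\section{The Cost of Contraction}

The characterizations show exactly when the hypothesis $\norm A<1$ restricts the model.

\begin{cor}\label{cor:free}
Consider a polynomial-size family of networks with exactly one equilibrium for every input. Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each network satisfies one of the conditions of Lemma~\ref{lem:convex}.
\item Some algorithm approximates the output at integer inputs to error $2^{-k}$, in time polynomial in $k$, the network size and the input length.
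\end{enumerate}
Then the same functions are computed exactly by polynomial-size networks with $\norm A\le1/2$.
\end{cor}

\begin{proof}
The family is admissible by Lemma~\ref{lem:unique}. In case (a), Lemma~\ref{lem:convex} evaluates it. In case (b), the value at an integer point has denominator at most $2^{B_n}$, so continued fractions recover it from an approximation with error $2^{-2B_n-2}$. Apply Theorem~\ref{thm:contractive}.
\end{proof}

Case (a) covers the monotonicity condition of \citet{winston} and the Perron--Frobenius condition of \citet{elghaoui}, even when they hold with an exponentially small margin. Case (b) makes no assumption about the solver.

\begin{cor}\label{cor:price}
Every polynomial-size family of well-posed networks has a polynomial-size contractive equivalent if and only if $\U=\FP$. If $\U\ne\FP$, then some $1$-Lipschitz functions $f_n:\R^n\to\R$ have well-posed networks of polynomial size, but no polynomial-size family of contractive or feedforward networks approximates them within $1/3$ on $\{-1,1\}^n$. Both statements also hold with ``stable'' and $\UD$ in place of ``well-posed'' and $\U$.
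\end{cor}

\begin{proof}
If the classes are equal, use Theorems~\ref{thm:contractive} and \ref{thm:general}. Otherwise take a function in the larger class that is not in $\FP$. Let $h$ be the Boolean function that maps $(y,i)$ to the $i$-th bit of its certificate $w(y)$. Then $h$ lies in the same class and is not in $\FP$. Put
\[
f_n(x)=h\big(\mathbf 1[x_1>0],\dots,\mathbf 1[x_n>0]\big)\,\min_i|x_i|.
\]
This function is continuous, and its slopes are zero or signed coordinate vectors. So it is $1$-Lipschitz and admissible, and Theorem~\ref{thm:general} gives the required networks. On $\{-1,1\}^n$ it takes the values of $h$. Contractive and feedforward networks can be evaluated in polynomial time, so rounding an approximation would put $h$ in $\FP$.
\end{proof}

In particular, well-posed networks are superpolynomially more succinct than contractive ones unless factoring has polynomial-size circuits. For stable networks, a natural test case is the value vector of a stopping simple stochastic game. It lies in $\UD$ \citep{condon,ey}, and we know of no polynomial-size circuits for it. An unconditional separation in Corollary~\ref{cor:price} would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

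\section{Related works}\label{sec:related}

The convergence theorems of \citet{gao}, \citet{gaogao} and \citet{ling} keep the implicit layer contractive during training. On the expressivity side, \citet{bai} and \citet{elghaoui} embed feedforward networks in implicit ones, and \citet{wu} separate equilibrium models from feedforward networks of limited depth. \citet{liu} characterize the fixed-point maps of a nonparametric class of operators as the locally Lipschitz maps. Their motivating example computes a reciprocal by feedback, as our divider does. Their theorem concerns general operators and does not bound the size of a network. \citet{siegelmann} showed that recurrent networks with rational weights simulate Turing machines. Lemma~\ref{lem:unique} shows how sharply uniqueness of the equilibrium limits that power.

The closest result on fixed points is due to \citet{ey}: exact fixed points of piecewise linear circuits capture $\PPAD$. There the instance is discrete, fixed points need not be unique, and iteration need not find them. Theorem~\ref{thm:general} requires one network to be correct on all real inputs, with a unique equilibrium that forward propagation reaches. Our stable solver uses a variant of the sampling technique of \citet{dgp}.

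For feedforward networks, \citet{hertrichsering} and \citet{hertrichloho} asked which efficiently computable piecewise linear functions have exact networks of polynomial size. The recent preprint \citet{virtual} derives exact $(\max,+,-)$ circuits from efficient optimization, including for maximum weight matching. We do not claim the passage from discrete algorithms to exact feedforward circuits as new. We prove Lemma~\ref{lem:encoder} because we need a form that permits arbitrary denominators and always produces valid codes. Its ingredients are classical: the decomposition of \citet{franktardos}, a median that removes rounding failures as in \citet{lu}, and derandomization as in \citet{adleman}. Proposition~\ref{prop:feedforward} is a divisibility argument. Arguments of this type were used for depth lower bounds by \citet{averkov}.

\section{Conclusion and Future Work}

We characterized the functions computed by contractive, stable and well-posed ReLU implicit networks of polynomial size. The contractive networks used in convergence theory already represent every admissible family that can be evaluated efficiently. Any further superpolynomial gain in expressivity makes high-precision inference intractable.

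These are representation results. The polynomials are large, the weights may have exponential magnitude, and the solvers may take exponentially many steps. We do not claim that gradient descent finds these networks, and it would be valuable to know which of them it can reach. Two other notions also remain to be characterized: convergence from every initial state, and uniqueness of the equilibrium for every injected vector $\phi\in\R^m$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
\begin{proof}
For diagonal $0/1$ matrices $D$ and $E$, let $P_{D,E}$ be the polyhedral cone of pairs $(x,z)$ with
\[
(2E-I)Wx\ge0,\qquad(2D-I)(Az+EWx)\ge0,\qquad z=D(Az+EWx).
\]
The union of these cones is the graph of $z^*$. By uniqueness, the projection $(x,z)\mapsto x$ is injective on each cone. It is therefore injective on the span of the cone: otherwise we could add a small nonzero kernel vector to a relative interior point.

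The span is defined by the equations above and those inequalities that are tight on the whole cone. Write it as $M_1x+M_2z=0$. Injectivity means that $M_2$ has full column rank. Choosing $m$ independent rows of $M_2$ and applying Cramer's rule gives $z=Lx$ on the cone, where $L$ has polynomial bit length.

The projections of the cones are closed, finite in number, and cover $\R^d$. Hence $z^*$ is continuous. On each projection $f_\theta(x)=(u^TL+v^TEW)x$, so the family is admissible.

For an integer input $y$, take as certificate the vector $z^*(y)$, written in lowest terms with positive denominators and a fixed polynomial length. A circuit can check this format and Eq.~\eqref{eq:equilibrium}, and can then compute the output. Exactly one string passes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ppad}}\label{app:ppad}
\begin{proof}
All polynomial bounds below refer to the size of the network and the length of the input. Define
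\[
\kappa=\min\big\{\norm{\sigma(Az)-\lambda z}_\infty:\ z\ge0,\ \norm z_\infty=1,\ \lambda\ge1\big\}.
\]
The minimum is attained at some $(z_0,\lambda_0)$ with $\lambda_0\le2\norm A_\infty+1$. If $\kappa=0$, then at input $x=0$ the orbit of $\varepsilon z_0$ is $\lambda_0^\ell\varepsilon z_0$ for every $\varepsilon>0$. This contradicts the stability of $z^*(0)=0$. Thus $\kappa>0$.

\emph{Step 1: $\kappa\ge2^{-\poly}$.} Let $D$ be the activation pattern of $Az_0$, and choose $i$ with $(z_0)_i=1$. For a parameter $\lambda$, consider the linear program that minimizes $t$ subject to
\[
0\le z\le\mathbf 1,\qquad z_i=1,\qquad(2D-I)Az\ge0,\qquad-t\mathbf 1\le DAz-\lambda z\le t\mathbf 1.
\]
Its value is at least $\kappa$ for all $\lambda\ge1$ and equals $\kappa$ at $\lambda_0$. Take an optimal vertex at $\lambda_0$ and $m+1$ independent constraints that are tight there. Solve these constraints as equations for general $\lambda$.

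Call an integer polynomial \emph{small} if its degree and the bit lengths of its coefficients are polynomially bounded. By Cramer's rule, the solution $(z(\lambda),t(\lambda))$ and the slacks of all constraints are ratios of small polynomials, with a denominator that does not vanish at $\lambda_0$. If $t(\lambda)$ is constant, then $\kappa$ is a ratio of two coefficients, and we are done.

Otherwise we claim that $\lambda_0$ is a root of a nonzero small polynomial. This is clear if $\lambda_0=1$, or if some slack vanishes at $\lambda_0$ without vanishing identically. In the remaining case the solution is feasible for all $\lambda$ near $\lambda_0$. Then $t$ has a local minimum at $\lambda_0$, so $\lambda_0$ is a root of the numerator of $t'$.

Liouville's inequality \citep[Appendix~A]{bugeaud} implies that, at a root of a nonzero small polynomial, any small polynomial either vanishes or has modulus at least $2^{-\poly}$. Apply this to the numerator of $t(\lambda_0)=\kappa>0$. The denominator has modulus at most $2^{\poly}$, which proves the bound.

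\emph{Step 2: a Brouwer map.} Let $F(z)=\sigma(Az+\phi)$. By Step 1 we can choose $R=2^{\poly}$ with $\kappa R>\norm A_\infty+\norm\phi_\infty$. Put
\[
\lambda(z)=\max\{1,\norm{F(z)}_\infty/R\},\qquad G(z)=F(z)/\lambda(z).
\]
This map sends $[0,R]^m$ into itself, is computable in polynomial time, and is $2\norm A_\infty$-Lipschitz in the maximum norm. By (P1), finding $z$ with $\norm{G(z)-z}_\infty\le\varepsilon$ is in $\PPAD$, for any $\varepsilon=2^{-\poly}\le1$.

If $\lambda(z)>1$, then $z'=G(z)$ has $\norm{z'}_\infty=R$, and
\[
\kappa R\le\norm{\sigma(Az')-\lambda(z)z'}_\infty=\norm{\sigma(Az')-\sigma(Az+\phi)}_\infty\le\varepsilon\norm A_\infty+\norm\phi_\infty.
\]
This contradicts the choice of $R$. Hence $\norm{F(z)-z}_\infty\le\varepsilon$.

\emph{Step 3: rounding.} Now let $D$ be the activation pattern of $Az+\phi$. The linear system
\[
\bar z=D(A\bar z+\phi),\qquad(2D-I)(A\bar z+\phi)\ge0
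\]
is satisfied by $z$ up to error $\varepsilon$. Its least possible violation is the value of a rational linear program, so it is zero or at least $2^{-\poly}$. For $\varepsilon$ below this bound, the system is feasible. Linear programming finds a solution, which is the unique equilibrium.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
\begin{proof}
We first find a positive diagonal $\Lambda$ with $z^T\Lambda(I-A)z>0$ for all $z\ne0$. In the first two cases take $\Lambda=I$. In the third, put $N=I-|A|$, $a=N^{-1}\mathbf 1>0$, $b=N^{-T}\mathbf 1>0$, and $\Lambda_{ii}=b_i/a_i$. The symmetric matrix $\Lambda N+N^T\Lambda$ has nonpositive off-diagonal entries and maps $a$ to $\Lambda\mathbf 1+\mathbf 1>0$. After scaling its rows and columns by $a$, it is strictly diagonally dominant with positive diagonal. So it is positive definite, and $z^T\Lambda(I-A)z\ge|z|^T\Lambda N|z|>0$.

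Eq.~\eqref{eq:equilibrium} says that $z$ and $\Lambda((I-A)z-\phi)$ are nonnegative and orthogonal. This linear complementarity problem has a positive definite matrix, so it has exactly one solution \citep{cottle}. That solution is the unique minimizer of the convex quadratic $z^T\Lambda((I-A)z-\phi)$ under the two nonnegativity constraints. Such a minimizer can be computed exactly in polynomial time \citep{ktk}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tools}}\label{app:tools}
\begin{proof}
(i) Represent the constants by $0$ and $\tau$, conjunction by a minimum, and negation by $t\mapsto\tau-t$.

(ii) For each bit $b$, we have $\mu b=\min\{\mu,\tau b\}$.

(iii) For each bit $b$ of $q$, we have $bt=\min\{\sigma(t),\tau b\}-\min\{\sigma(-t),\tau b\}$. Take the appropriate linear combination.

(iv) After adding $2^k\tau$ to $t$ and increasing $k$ by one, we may assume $0\le t\le2^k\tau$. Put $t_k=t$ and $t_{i-1}=\min\{t_i,2^i\tau-t_i\}$ for $i=k,\dots,0$. These reflections preserve the distance to $\tau\Z$, and $0\le t_i\le2^i\tau$. Hence $t_{-1}=\dist(t,\tau\Z)$.

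For $i\ge1$, let $b_i=\mathbf 1[t_i>2^{i-1}\tau]$. Since $M|t_i-2^{i-1}\tau|\ge\mu$, we have
\[
\mu b_i=\min\{\mu,\,M\sigma(t_i-2^{i-1}\tau)\}.
\]
If $\mu>0$, no $t_i/\tau$ is an integer. The numbers $n_i=\lfloor t_i/\tau\rfloor$ then satisfy $n_0=0$, with $n_i=n_{i-1}$ if $b_i=0$ and $n_i=2^i-1-n_{i-1}$ if $b_i=1$. So a Boolean circuit computes $n_k$ from the $b_i$, and (i) applies. If $\mu=0$, the output is the zero vector, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:encoder}}\label{app:encoder}
\begin{proof}
Set
\[
H=d\,2^{2B+1},\quad Q=2^{d^2}(4H)^d,\quad N=4HQ,\quad K=2HQ,\quad M=4d^2.
\]
Given a rational vector $\alpha\in\R^d$, the algorithm of \citet[Proposition~1.39]{lll} finds in polynomial time an integer $q\in[Q]$ and a vector $p\in\Z^d$ with $\norm{q\alpha-p}_\infty\le1/(4H)$.

\emph{Step 1: a decomposition.} A \emph{seed} is a vector $\omega\in\{0,1/M,\dots,(M-1)/M\}^d$. Fix a seed and put $x_1=x$. As long as $\tau_j=\norm{x_j}_\infty$ is positive, let
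\[
a_j=\lfloor Nx_j/\tau_j+\omega_j\mathbf 1\rfloor,
\]
apply the algorithm to $a_j/N$ to obtain $(q_j,p_j)$, and put $x_{j+1}=q_jx_j-\tau_jp_j$. Since $\norm{a_j/N-x_j/\tau_j}_\infty\le1/N$, we obtain
\begin{equation}\label{eq:shrink}
\tau_{j+1}\le\frac{\tau_j}{2H},\qquad\norm{p_j}_\infty\le Q.
\end{equation}
If a coordinate of $x_j$ equals $0$ or $\pm\tau_j$, then the same coordinate of $x_{j+1}/\tau_j$ is an integer of modulus below one, and so it is zero. The support therefore shrinks at every step, and the process stops after $k\le d$ steps. With $r_j=q_1\cdots q_j$, $y_0=0$ and $y_j=Ky_{j-1}+p_j$, we have
\begin{equation}\label{eq:decomp}
x=\sum_{j=1}^k\frac{\tau_j}{r_j}\,p_j=\sum_{j=1}^k\frac{\tau_j}{r_j}\,(y_j-Ky_{j-1}).
\end{equation}

\emph{Step 2: all these points lie in one linear piece.} Let $C$ be the set of points at which every integer linear form $h$ with $\norm h_1\le H$ has the same sign ($+$, $-$ or $0$) as at $x$. This set is convex. The difference of two $B$-bit slopes is a multiple of such an $h$. So any two of the corresponding linear functions agree everywhere on $C$ or nowhere on $C$. By continuity and connectedness, $f$ equals a single linear function on $C$, and hence on its closure.

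For such an $h$, we have $q_jh^Tx_j=\tau_jh^Tp_j+h^Tx_{j+1}$, and $|h^Tx_{j+1}|\le\tau_j/2$ by Eq.~\eqref{eq:shrink}. Therefore $h^Tx$ has the sign of the first nonzero term of $h^Tp_1,\dots,h^Tp_k$, and it is zero if all terms are zero. Since $K>HQ\ge|h^Tp_j|$, the same rule applied to the first $j$ terms gives the sign of $h^Ty_j$. Thus $h^Ty_j$ is zero or has the sign of $h^Tx$. It follows that $y_j+\varepsilon x\in C$ for all $\varepsilon>0$. So $y_j$ and its positive multiples lie in the closure of $C$, and Eq.~\eqref{eq:decomp} gives
\begin{equation}\label{eq:value}
f(x)=\sum_{j=1}^k\Big(\tau_j\frac{f(y_j)}{r_j}+\tau_j\frac{f(Ky_{j-1})}{-r_j}\Big).
\end{equation}

\emph{Step 3: a circuit for one seed.} The circuit performs $d$ rounds, starting with $x_1=x$ and $\mu_0=\norm x_\infty$. In round $j$ it computes $\tau_j=\norm{x_j}_\infty$ and
\[
\mu_j=\min\Big\{\mu_{j-1},\ \tau_j,\ 2M\min_{l\in[d]}\dist\big(N(x_j)_l+\omega_j\tau_j,\ \tau_j\Z\big)\Big\}.
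\]
Lemma~\ref{lem:tools}(iv) and (ii) give $\code{a_1,\dots,a_j}{\mu_j}$. Part (i) then gives $\code{q_j,p_j}{\mu_j}$ and the two outputs $\code{y_j,r_j}{\mu_j}$ and $\code{Ky_{j-1},-r_j}{\mu_j}$. The next vector $x_{j+1}$ is obtained by applying the circuit of part (iii) to $q_j$ and $x_j$, and subtracting $\mu_jp_j$.

If $\mu_j=\tau_j$, this is the update of Step 1. Otherwise $x_{j+1}$ may be some other real vector. Later rounds still produce valid codes, because the hypotheses of parts (ii) and (iv) hold for any value of $x_{j+1}$.

Call the seed \emph{good} for $x$ if, in Step 1, all coordinates of $Nx_j/\tau_j+\omega_j\mathbf 1$ are at distance at least $1/(2M)$ from $\Z$ for all $j\le k$. For a good seed, induction and Eq.~\eqref{eq:shrink} give $\mu_j=\tau_j$ for $j\le k$, and $\mu_j=0$ for $j>k$. By Eq.~\eqref{eq:value}, the sum associated with this seed equals $f(x)$.

\emph{Step 4: choosing the seeds.} Fix $x$ and draw a seed uniformly. Given $\omega_1,\dots,\omega_{j-1}$, each coordinate of $x_j$ excludes at most one value of $\omega_j$. So the seed is bad with probability at most $d^2/M=1/4$. By Hoeffding's inequality, at least half of $R$ independent seeds are bad with probability at most $e^{-R/8}$.

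For a fixed seed, Step 1 and the test of goodness can be carried out by sign tests, which select a largest coordinate and compare coordinates with multiples of $\tau_j/(2MN)$. Given the earlier outcomes, $\tau_j$ and the coordinates of $x_j$ are integer linear forms in $x$ of $\ell_1$-norm at most $(2Q)^d$. Each test therefore concerns an integer linear form with coefficients bounded by $2^{\poly(d,B)}$. There are $T\le2^{\poly(d,B)}$ such forms, and they have at most $(2T+1)^d$ sign vectors on $\R^d$. The set of good seeds depends only on this sign vector.

A union bound gives an odd $R=\poly(d,B)$ and $R$ seeds of which a strict majority are good for every $x$. Running their circuits in parallel proves Eq.~\eqref{eq:median}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:feedforward}}\label{app:feedforward}
\begin{proof}
Let $\eta=2^{-k-2}$. On input $(x_0,\dots,x_k)$, consider the network with output $z_0$ and equations
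\[
p_i=\sigma(x_i),\qquad z_i=\sigma(\eta z_0-\eta p_i)\quad(i\in[k]),\qquad z_0=\sigma\Big(\sigma(x_0)+\eta\sum_{i=1}^k2^{i-1}z_i\Big).
\]
The squared Frobenius norm of its matrix $A$ is at most $\eta^2(2k+4^k/3)<1/4$.

For $J\subseteq[k]$, put $j=\sum_{i\in J}2^{i-1}$. Consider the open set where $x_0>0$, $x_i<0$ for $i\in J$, and $x_i>2x_0$ for $i\in[k]\setminus J$. Substitution shows that $z_0=x_0/(1-\eta^2j)$ there. So the numbers $4^{k+2}/(4^{k+2}-j)$, for $0\le j<2^k$, all occur as slopes. Their denominators are $2^k$ consecutive integers. Hence every odd prime up to $2^k$ divides the reduced denominator of some slope.

Every slope of a feedforward ReLU network is an integer polynomial in its weights. Each of these primes must therefore divide the denominator of some weight. By Chebyshev's estimate, their product has $\Omega(2^k)$ bits.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loop}}\label{app:loop}
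\begin{proof}
Arrange the two circuits in layers $1,\dots,L$, each reading only the preceding layer. Layer $0$ holds $s\ge0$, $\sigma(x)$ and $\sigma(-x)$. Earlier values are copied forward, which is possible because $\sigma$ fixes nonnegative numbers. Layer $L$ holds $G(s,x)$ and $\sigma(\pm o(s,x))$. Now identify the neurons holding $G(s,x)$ with those holding $s$. Supply $\sigma(\pm x)$ through $W$ as in the proof of Theorem~\ref{thm:contractive}, and let $u$ read $\sigma(o)-\sigma(-o)$.

At an equilibrium, all neurons are determined by $s$ and $x$, and the only remaining condition is $s=G(s,x)$. This proves (i).

From any initial state, the input neurons are correct at all times $\ell\ge1$. Let $s^\ell$ be the value of the state neurons at time $\ell$. Then
\[
s^{\ell+L}=G(s^\ell,x)\qquad(\ell\ge1),
\]
and at any time $\ell>L$, layer $i$ is a fixed Lipschitz function of $s^{\ell-i}$. The iteration thus consists of $L$ interleaved orbits of $G(\cdot,x)$, starting at $s^1,\dots,s^L$. If $z^0=0$, these starting points are all zero, because there are no biases and $x$ has not yet reached layer $L$. This proves (ii). In general the starting points are Lipschitz functions of $z^0$ that equal $s^*$ at the equilibrium. This proves (iii).
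\end{proof}

\subsection{Proof of Lemma~\ref{lem:solver}}\label{app:solver}
\begin{proof}
Write $w=w(y)\in\{0,1\}^k$, with $k\ge1$.

\emph{The general solver.} The state consists of a counter $c\in\R^k$ and a scalar $e$. Let $\mathrm{Next}(y,b)$ equal $b$ if $V(y,b)=1$, and $b+1$ modulo $2^k$ otherwise. Clip $c$ to $[0,\tau]^k$. Obtain the new counter by applying the circuit of Lemma~\ref{lem:tools}(i) for $\mathrm{Next}$ and clipping again. Update $e$ by
\[
e'=\sigma\big(2e+\delta(c)\big),\qquad\delta(c)=\sum_{i=1}^k\min\{c_i,\tau-c_i\}\ge0.
\]
At a fixed point $e\ge0$, so $e=2e+\delta(c)$, and therefore $e=\delta(c)=0$. Thus $c=\tau b$ for some binary string $b$. If $\tau>0$, then $\mathrm{Next}(y,b)=b$, which forces $b=w$. If $\tau=0$, then $c=0=\tau w$. So $(\tau w,0)$ is the only fixed point. Starting from $0$, the scalar $e$ stays zero, and the counter runs through the strings until it stops at $w$. This proves (i) and (ii).

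\emph{The stable solver.} The state is a triple $(c,\xi,\zeta)$, consisting of a counter, a point of a square and an answer register. Before and after every update, we clip it to the box $[0,\tau]^k\times[0,N\tau]^2\times[0,\tau]^k$, where $N$ is specified in Step 2. For $\tau=0$ the update is then identically zero, and all claims hold. For $\tau>0$ we may assume $\tau=1$ by homogeneity. Every additive constant below is implemented as a multiple of $\tau$.

\emph{Step 1: recognizing the certificate.} For $\zeta\in[0,1]^k$, let $\nu=\min_i|2\zeta_i-1|$ and $b_i=\mathbf 1[\zeta_i>1/2]$. Then $\nu b_i=\min\{\nu,\sigma(2\zeta_i-1)\}$. By Lemma~\ref{lem:tools}(i) and (ii), a circuit computes
\[
\rho(\zeta):=\nu V(y,b)=\sigma\big(1-2\norm{\zeta-w}_\infty\big).
\]
The equality uses the uniqueness of $w$. The circuit also computes $\rho(\zeta)w=\min\{\rho(\zeta),\nu b\}$. Put
\[
\alpha(\zeta)=\min\{1,2\rho(\zeta)\},\qquad\beta(\zeta)=\min\{1,\sigma(4\rho(\zeta)-2)\}.
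\]
Both $\beta(\zeta)$ and the vector $\alpha(\zeta)w=\min\{1,2\rho(\zeta)w\}$ are computable. Moreover,
\begin{equation}\label{eq:nested}
\beta(\zeta)>0\ \Longrightarrow\ \alpha(\zeta)=1,\qquad\qquad\norm{\zeta-w}_\infty\le\tfrac18\ \Longrightarrow\ \beta(\zeta)=1.
\end{equation}

\emph{Step 2: a map whose fixed points reveal the certificate.} By (P2) and the assumed reduction, polynomial-size circuits compute a coloring $\chi_y$ of $\{0,\dots,N\}^2$, with $N\le2^{\poly}$, and recover $w$ from $y$ and any trichromatic unit square. By inspecting at most four squares, a Boolean circuit $Y(y,a)$ can output $w$ if $a$ is a corner of a trichromatic square, and the zero string otherwise.

For $\xi\in[0,N]^2$ and $i\in\{0,1,2\}$, define a sample and its weight by
\[
a^i=\lfloor\xi+(i/3)\mathbf 1\rfloor\in\{0,\dots,N\}^2,\qquad\mu_i=\min\Big\{1,\ 6\min_{l=1,2}\dist(\xi_l+i/3,\Z)\Big\}.
\]
Each coordinate $l$ makes at most one weight smaller than $1$, so some $\mu_i$ equals $1$. Lemma~\ref{lem:tools} gives the codes $\code{y,a^i}{\mu_i}$. From them a circuit computes the total weight $m_j$ of the samples of color $j$, for $j=0,1,2$, and the vector
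\[
\max_i\mu_iY(y,a^i)=\lambda(\xi)\,w.
\]
Here $\lambda(\xi)\in[0,1]$ is the largest weight of a sample that is a corner of a trichromatic square, or zero if there is none. Let $T(\xi)$ be the point $\xi+(m_1-m_0,\,m_2-m_0)$, clipped to $[0,N]^2$. We claim that
\begin{equation}\label{eq:reveal}
T(\xi)=\xi\ \Longrightarrow\ \lambda(\xi)=1.
\end{equation}
Suppose $T(\xi)=\xi$, and let $l\in\{1,2\}$. If $m_l<m_0$, then $\xi_l=0$. All samples then lie on the side $a_l=0$, where color $0$ is absent, which contradicts $m_0>0$. If $m_l>m_0$, then $\xi_l=N$. All samples then lie on the side $a_l=N$, where color $l$ is absent, which contradicts $m_l>0$. Hence $m_0=m_1=m_2$, and this common value is positive. So all three colors occur among the samples, and in particular $\xi_1,\xi_2<N$. The samples are corners of the unit square $\lfloor\xi\rfloor+\{0,1\}^2$, which is therefore trichromatic. One of them has weight $1$, which proves Eq.~\eqref{eq:reveal}.

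\emph{Step 3: the update.} Let $\mathrm{Inc}$ be the circuit of Lemma~\ref{lem:tools}(i) for $b\mapsto b+1$ modulo $2^k$, with output clipped to $[0,1]^k$. Define
\begin{align*}
\zeta'&=\max\{\alpha(\zeta)w,\ \alpha(c)w,\ \lambda(\xi)w\},\\
c'&=\min\{\mathrm{Inc}(c),\ 1-\beta(\zeta)\},\\
\xi'&=\min\{T(\xi),\ N(1-\beta(\zeta))\}.
\end{align*}
If $\norm{\zeta-w}_\infty\le1/8$, then Eq.~\eqref{eq:nested} shows that the new state is $s^*=(0,0,w)$. So $s^*$ is a fixed point, and (iii) holds.

Now take any fixed point. If $\beta(\zeta)=0$, then $\xi=T(\xi)$. Eq.~\eqref{eq:reveal} gives $\zeta=w$, and hence $\beta(\zeta)=1$, a contradiction. So $\beta(\zeta)>0$. Then $\alpha(\zeta)=1$ and $\zeta=w$, so the fixed point is $s^*$. This proves (i).

Finally, start from $0$. While $\beta(\zeta)=0$, the counter runs through the binary strings in order. If it reaches $w$, then $\zeta=w$ at the next step. Thus $\beta(\zeta)>0$ at some time $t\le2^k$. By Eq.~\eqref{eq:nested}, $\zeta=w$ at time $t+1$, and the state equals $s^*$ at time $t+2$. This proves (ii).
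\end{proof}

\end{document}
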